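\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A trace law for probabilistic termination criteria\\ in inexact schemes for monotone equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider nonlinear equations in $n$ unknowns that are strongly monotone and Lipschitz continuous with unknown constants, and that can be evaluated or solved only up to a residual error $\eta$. We give a bound on the iteration error that holds with a prescribed failure probability $\delta$ and is computed from as few as two additional solves. We then determine, for each problem that is differentiable at its solution, how small any such bound can be. If $J$ is the Jacobian there, $\delta\le 1/4$ and $\eta$ is small, the best bound obtainable from $N\ge3$ inexact solves or evaluations is
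\[
\eta\left(\|J^{-1}\|+\frac{\|J^{-1}\|_F}{\sqrt{\ln N}}+\frac{\tr J^{-1}}{\ln N}\right)
\]
up to factors depending only on $\delta$. If $N\to\infty$ and the last term dominates, its exact constant is $2$. The same holds for contractions in an inner product norm with unknown Lipschitz constant, with $n/2$ subtracted from the trace. For strongly monotone transmission problems and the Navier--Stokes equations with small data, in two dimensions and in the $L^2$ norm, not knowing the constants costs a factor $O(\ln n)$.
\end{abstract}

{\it Keywords: Fixed point iteration, Termination criteria, Monotone operator, A posteriori error bound, Picard iteration, Dirichlet--Neumann iteration}

\section{Introduction}

Suppose that a nonlinear system is solved by a fixed point iteration whose steps are carried out inexactly. The user prescribes a tolerance $TOL$ for the distance to the solution, but the program only sees increments and residuals. When may it stop, and how accurate must the solves be before $TOL$ can be guaranteed?

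If the Lipschitz constant $L<1$ is known, the answer is classical: a residual $\eta$ gives an error of at most $\eta/(1-L)$ \cite{OR}. Birken \cite{Bi} extended the corresponding perturbation result to nested iterations and studied inner termination criteria for the Picard and Dirichlet--Neumann iterations. He showed that with a suitable relative criterion, the limit of a convergent inexact iteration is the exact solution. He also noted that $L$ is usually unknown and that the usual outer test can stop too early. In his final experiment, the error exceeds $TOL$ for all three inner criteria.

Guaranteed bounds for nonlinear problems normally use quantitative structure of the operator, such as coercivity constants or an explicit dual problem. Recent examples are \cite{BP,CDG,DS}. The accuracy certificates of \cite{NOR} need only monotonicity, but control a gap function over a bounded set. Shehu \cite{Sh} states, for an oracle model in Hilbert spaces, that the distance to a fixed point cannot be certified without a bound on $L$. The obstruction is a slow direction that the method never sees.

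For linear problems, randomization removes unknown constants. This goes back to Dixon \cite{Di} and to Kenney and Laub \cite{KL}. It was turned into error estimators by Cao and Petzold \cite{CP} and by Smetana, Zahm and Patera \cite{SZP}, who solve adjoint problems with random data. For a nonlinear equation, this approach leaves a linearization error whose size is again unknown.

We proceed as follows. The nonlinear equation itself is solved again with a few small random right hand sides, and monotonicity takes the place of the adjoint equation. This gives an error bound that contains no problem constant and holds with prescribed probability, whatever the inner solvers are (Theorem \ref{reliable}). The use of Gaussian projections, and the way the residuals of the additional solves are absorbed, follow \cite{KL,SZP}.

The main result is Theorem \ref{main}. It applies to strongly monotone Lipschitz maps and to contractions in an inner product norm, if they are differentiable at the solution and $\eta$ is small. On every such problem, our bound is optimal up to a constant among all methods that know no constants and see the equation only to accuracy $\eta$. The optimal bound involves the \emph{trace} of the inverse Jacobian, whereas the classical one involves its norm. The trace term is the price of allowing nonlinearity: it disappears if the problem is known to be linear. To our knowledge, this characterization is new. The lower bound uses the standard adversary method for nonlinear equations, see \cite{Si}, with a hidden solution drawn from a Gaussian distribution adapted to the Jacobian.

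\section{Inexact Fixed Point Methods with Unknown Constants}

\subsection{Random perturbation}

Let $X$ be a real inner product space of dimension $n$. Norms, transposes and standard Gaussian vectors all refer to its inner product. Consider an equation $F(x)=0$, $F:X\to X$, with a solution $x^*$. We assume that for a known $\beta\in\{0,1\}$,
\begin{equation}\label{mono}
E(y):=\ip{F(y)}{y-x^*}-\frac\beta2\|F(y)\|^2\ge0\qquad\text{for all }y\in X .
\end{equation}
Every monotone $F$ satisfies this with $\beta=0$. If $F=I-f$ and $f$ has a Lipschitz constant $L\le1$, it holds with $\beta=1$ as well, since then $2E(y)=\|y-x^*\|^2-\|f(y)-x^*\|^2$.

We say that $y$ solves $F(y)=w$ \emph{to accuracy} $\eta>0$ if
\begin{equation}\label{acc}
\|F(y)-w\|\le\eta .
\end{equation}
For example, consider the perturbed iteration $x^{k+1}=f(x^k)+w+\epsilon_k$ with inner errors $\|\epsilon_k\|\le\epsilon$. Then $x^k$ has accuracy $\|x^{k+1}-x^k\|+\epsilon$.

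Let $Q(t)$ be the probability that a standard normal variable exceeds $t$. Choose an integer $m\ge1$ and a failure probability $\delta\in(0,1)$, and define $t>0$ by
\begin{equation}\label{tdef}
(1-2Q(t))^m=\delta .
\end{equation}
For instance, $m=7$ and $\delta=1/128$ give $t\approx0.67$. Given an approximation $x$, the criterion consists of three steps.
\begin{enumerate}
\item Draw standard Gaussian vectors $g_1,\dots,g_m$, independent of each other and of $x$. Put $g_{m+j}=-g_j$ and $w_j=(2\eta/t)g_j$.
\item For $j=1,\dots,2m$, solve $F(y_j)=w_j$ to accuracy $\eta$ by any method.
\item Compute
\begin{equation}\label{Bdef}
B=\max_{1\le j\le2m}B_j,\qquad
B_j=\frac1\eta\Big\langle w_j,\,y_j-x-\frac\beta2w_j\Big\rangle+\|y_j-x-\beta w_j\| .
\end{equation}
\end{enumerate}
If a solve does not reach the accuracy $\eta$, we put $B=\infty$.

\begin{theorem}\label{reliable}
If \eqref{mono} holds, then $\Prob(\|x-x^*\|>B)\le\delta$.
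\end{theorem}

Proof: Let $e=x^*-x$ and $F(y_j)=w_j+r_j$ with $\|r_j\|\le\eta$. By \eqref{mono},
\[
\ip{w_j+r_j}{y_j-x-e}\ge\frac\beta2\|w_j\|^2+\beta\ip{w_j}{r_j}.
\]
Rearranging gives
\[
\ip{w_j}{e}\le\Big\langle w_j,y_j-x-\frac\beta2w_j\Big\rangle+\ip{r_j}{y_j-x-\beta w_j}-\ip{r_j}{e}
\le\eta B+\eta\|e\| .
\]
Since $e$ is independent of the $g_j$, \eqref{tdef} shows that with probability at least $1-\delta$ there is a $j\le 2m$ with $\ip{g_j}{e}\ge t\|e\|$. For this $j$ the left hand side is at least $2\eta\|e\|$, and so $\|e\|\le B$. \eop

Note that the $r_j$ may depend on the $g_j$ and on $x^*$ in any way. Thus the inner solvers and their tolerances have no influence on the validity of the bound.

The next question is how large $B$ is. We use the Gaussian concentration inequality \cite[Ch.~5]{BLM} in the following form: for a matrix $A$ with Frobenius norm $\|A\|_F$, a standard Gaussian vector $g$ and $u\ge0$,
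\begin{equation}\label{conc}
\Prob\big(\|Ag\|>\|A\|_F+u\|A\|\big)\le e^{-u^2/2}.
\end{equation}
The first estimate holds for all $\eta$ and requires no smoothness. The matrix $K$ in it is not used by the criterion.

\begin{theorem}\label{global}
Assume that $\ip{F(y)}{y-x^*}\ge\ip{K(y-x^*)}{y-x^*}$ for all $y$, with $K$ symmetric positive definite. Let $\|F(x)\|\le\eta$, let all solves reach the accuracy $\eta$, and use \eqref{Bdef} with $\beta=0$. Then for $p\in(0,1)$, with probability at least $1-p$,
\[
B\le4\eta\,\tr(K^{-1})\left(1+\frac{1+\sqrt{2\ln(m/p)}}{t}\right)^2 .
\]
\end{theorem}

Proof: The assumption implies $\|K^{1/2}(y-x^*)\|\le\|K^{-1/2}F(y)\|$. Put $k=(\tr K^{-1})^{1/2}\ge\|K^{-1/2}\|$ and $a_j=(2/t)\|K^{-1/2}g_j\|$. Then $\|K^{1/2}(y_j-x)\|\le\eta(a_j+2k)$ and
\[
B_j\le(a_j+k)\|K^{1/2}(y_j-x)\|\le\eta(a_j+2k)^2 .
\]
By \eqref{conc} with $u=\sqrt{2\ln(m/p)}$, all $a_j$ are at most $(2/t)(1+u)k$ with probability at least $1-p$. \eop

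\subsection{The best possible error bound}

We now show that the trace is not an artifact of the criterion. Let $\cF_0$ be the class of all strongly monotone Lipschitz maps $X\to X$. Let $\cF_1$ be the class of all maps $I-f$ with $f$ a contraction on $X$. No constants are prescribed in either class. Each $F\in\cF_\beta$ is bijective with a Lipschitz inverse, and there is a $\mu>0$, depending on $F$, such that
\begin{equation}\label{strong}
E(y)\ge\mu\max\{\|y-x^*\|^2,\|F(y)\|^2\}.
\end{equation}

A \emph{method} accesses $F$ through at most $N$ \emph{calls}. In a call it names either a point $y$ or a right hand side $w$, and receives the other member of a pair $(y,w)$ satisfying \eqref{acc}. Any such answer is called admissible. The method knows $\eta$ and $\beta$, may choose its calls adaptively and at random, and may do arbitrary computations. It returns a point $\hat x$ and a number $B$. It is \emph{$\delta$-reliable} if
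\[
\Prob(\|\hat x-x^*\|>B)\le\delta
\]
for every $F\in\cF_\beta$ and every admissible way of answering. Our criterion, with $\hat x=x$ obtained from a first call with $w=0$, is a $\delta$-reliable method with $2m+1$ calls.

Let $F\in\cF_\beta$ be differentiable at $x^*$ with Jacobian $J$. By \eqref{strong}, $J$ is invertible, and with $R=J^{-1}$ the matrix
\[
C=\tfrac12(R+R^T)-\tfrac\beta2I
\]
is positive definite. For $w=F(y)\to0$ we have
\begin{equation}\label{lin}
y-x^*=Rw+o(\|w\|),\qquad E(y)=\ip{Cw}{w}+o(\|w\|^2),
\end{equation}
and the remainders vanish if $F$ is affine. Define
\[
\Lambda=\|J^{-1}\|,\qquad\Phi=\|J^{-1}\|_F,\qquad T=\tr C=\tr J^{-1}-\frac{\beta n}{2},
\]
so that $\|C\|\le\Lambda$, and put
\begin{equation}\label{kappa}
\kappa_N=\Lambda+\frac{\Phi}{\sqrt{\ln N}}+\frac{T}{\ln N}.
\end{equation}

\begin{theorem}\label{main}
Let $F\in\cF_\beta$ be differentiable at $x^*$, let $N\ge3$ and $0<\delta\le1/4$. Let $\eta$ be below a threshold that depends only on $F$, $N$, $\delta$ and, in (c), on $a$. For affine $F$, every $\eta>0$ is allowed.
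\begin{enumerate}
\item[(a)] For all admissible answers, the criterion \eqref{Bdef} with $m=\lfloor(N-1)/2\rfloor$ gives $B\le c_1\eta\kappa_N$ with probability at least $1-\delta$. The constant $c_1$ depends only on $\delta$.
\item[(b)] Every $\delta$-reliable method with $N$ calls, when it receives exact answers for $F$, gives $B\ge c_0\eta\kappa_N$ with probability at least $1/2$. The constant $c_0>0$ is absolute.
\item[(c)] Fix $\delta$ and $a\in(0,1)$. Consider a sequence of problems with $N\to\infty$ and $T/(\kappa_N\ln N)\to1$. Then the criterion gives
\[
B\le(1+a)\,\frac{2\eta T}{\ln N}
\]
with probability tending to one. For any $\delta$-reliable methods receiving exact answers, the probability of $B\le(1-a)\,2\eta T/\ln N$ is at most $\delta+o(1)$.
\end{enumerate}
\end{theorem}

The lower bounds hold on each problem separately, even for a method designed with that problem in mind. The proof uses three lemmas. In Lemmas \ref{upper} and \ref{lower}, $F$ is as in the theorem.

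\begin{lemma}\label{upper}
Let $p\in(0,1)$, $u=\sqrt{2\ln(3m/p)}$ and $\|F(x)\|\le\eta$. For small $\eta$, and for all $\eta$ if $F$ is affine, the criterion \eqref{Bdef} satisfies with probability at least $1-p$
\[
\frac B\eta\le\frac4{t^2}\big(\sqrt T+u\sqrt\Lambda\big)^2+\frac6t(\Phi+u\Lambda)+3\Lambda .
\]
\end{lemma}

Proof: By \eqref{conc}, with probability at least $1-p$ we have for all $j$
\[
\|C^{1/2}g_j\|\le\sqrt T+u\sqrt\Lambda,\qquad\|Rg_j\|\le\Phi+u\Lambda,\qquad\|R^Tg_j\|\le\Phi+u\Lambda .
\]
On this event $\|w_j\|=O(\eta)$ uniformly, since $R$ is invertible. Hence \eqref{lin} gives $y_j-x=R(w_j+q_j)+o(\eta)$, where $q_j=F(y_j)-w_j-F(x)$ has norm at most $2\eta$. Furthermore,
\[
\|(R-\beta I)w\|^2=\|Rw\|^2-2\beta\ip{Cw}{w}\le\|Rw\|^2 .
\]
Inserting this into \eqref{Bdef}, we obtain
\[
B_j\le\frac1\eta\ip{Cw_j}{w_j}+2\|R^Tw_j\|+\|Rw_j\|+2\eta\Lambda+o(\eta).
\]
The remainder is at most $\eta\Lambda$ for small $\eta$, and $w_j=(2\eta/t)g_j$ gives the claim. \eop

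The second lemma describes which points $z$ a method cannot rule out as the solution. Put
\[
\Delta(y,z)=\ip{F(y)}{y-z}-\frac\beta2\|F(y)\|^2+\eta\|y-z\| .
\]
We use Kirszbraun's theorem \cite{Ki}: a Lipschitz map from a subset of $X$ to $X$ extends to all of $X$ with the same constant.

\begin{lemma}\label{hide}
Run a $\delta$-reliable method on $F\in\cF_\beta$ with exact answers $(y_j,F(y_j))$. Then for each fixed $z\in X$,
\[
\Prob\big(\Delta(y_j,z)>0\text{ for all }j,\ \text{ and }\ \|\hat x-z\|>B\big)\le\delta .
\]
\end{lemma}

Proof: For integers $k\ge2$ let $L_k=1-k^{-2}$. Let $\beta_k=1$ if $\beta=1$, and $\beta_k=1/k$ if $\beta=0$. For large $k$, the map $f_k=I-\beta_kF$ has Lipschitz constant at most $L_k$. This is clear for $\beta=1$. For $\beta=0$, the squared constant is at most $1-2\mu_0/k+M^2/k^2$, where $\mu_0$ and $M$ are the monotonicity and Lipschitz constants of $F$.

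Let $\pi_k$ move each point a distance $\beta_k\eta$ towards $z$, stopping at $z$. Up to a translation, this is the identity minus the projection onto a ball, so it is nonexpansive. On the set
\[
S_k=\{y:\ \|f_k(y)-z\|\le L_k\|y-z\|+\beta_k\eta\}
\]
the map $h=\pi_k\circ f_k$ satisfies $\|h(y)-z\|\le L_k\|y-z\|$. Thus we may set $h(z)=z$, and $h$ is $L_k$-Lipschitz on $S_k\cup\{z\}$. Extend it to $X$ and put $F_k=(I-h)/\beta_k$. Then
\[
F_k\in\cF_\beta,\qquad F_k(z)=0,\qquad\|F_k-F\|\le\eta\ \text{ on }S_k .
\]

Now run the method on $F_k$ with the same random numbers. Answer a call with the exact pair for $F$ if its point $y$ lies in $S_k$, and with the exact pair for $F_k$ otherwise. These answers are admissible. The two runs coincide when all points $y_j$ of the original run lie in $S_k$. Reliability for $F_k$ therefore gives
\begin{equation}\label{Sk}
\Prob\big(y_j\in S_k\text{ for all }j,\ \text{ and }\ \|\hat x-z\|>B\big)\le\delta .
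\end{equation}
Finally, let $\Delta(y,z)>0$. Since $\beta_k\to\beta$, we have for large $k$
\begin{align*}
\|f_k(y)-z\|^2&=\|y-z\|^2-2\beta_k\ip{F(y)}{y-z}+\beta_k^2\|F(y)\|^2\\
&\le(\|y-z\|+\beta_k\eta)^2-\beta_k\Delta(y,z).
\end{align*}
As $\beta_k\ge1/k$ and $1-L_k=k^{-2}$, it follows that $y\in S_k$ for all large $k$. The claim follows from \eqref{Sk} and Fatou's lemma. \eop

It remains to choose $z$ such that no call is likely to rule it out.

\begin{lemma}\label{lower}
Let $\theta\in(0,1)$, $\xi>0$ and
\[
d_1=\frac T\Lambda,\quad b_1=\frac{4\theta^5T}{\xi^2},\qquad d_2=\frac{\Phi^2}{\Lambda^2},\quad b_2=\frac{\theta^5\Phi}{\xi}.
\]
Let $\eta$ be below a threshold depending only on $F,\theta,\xi$, or arbitrary if $F$ is affine. Then every $\delta$-reliable method with $N$ calls and exact answers satisfies
\begin{equation}\label{low0}
\Prob(B\le\theta\eta\Lambda)\le2\delta,
\end{equation}
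and, for each $i\in\{1,2\}$ with $\xi^2\le\theta^2(1-\theta^2)d_i$,
\begin{equation}\label{low1}
\Prob(B\le\eta b_i)\le\delta+(2N+1)Q(\xi)+\frac{3}{(1-\theta^2)^2d_i}.
\end{equation}
\end{lemma}

Proof: We take $x^*=0$. Let $v$ be a unit vector with $\|Rv\|=\Lambda$. The maps $F\mp\eta v$ belong to $\cF_\beta$, and the exact answers for $F$ are admissible for both. Their zeros are $\pm\eta Rv+o(\eta)$, which are more than $2\theta\eta\Lambda$ apart for small $\eta$. If $B\le\theta\eta\Lambda$, the output is wrong for at least one of them. This proves \eqref{low0}.

For \eqref{low1}, use \eqref{lin} to choose $r>0$ such that for $w=F(y)$,
\begin{equation}\label{near}
\|w\|\le r\quad\Longrightarrow\quad E(y)\ge\theta\ip{Cw}{w}\ \text{ and }\ \|y\|\ge\theta\|Rw\| .
\end{equation}
For affine $F$ we take $r=\infty$. Let $Z$ be a centered Gaussian vector, independent of the run, with covariance
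\[
\Sigma=s^2C,\quad s=\frac{4\theta^3\eta\sqrt T}{\xi^2}\quad(i=1),\qquad
\Sigma=s^2R^TR,\quad s=\frac{\theta^3\eta}{\xi}\quad(i=2).
\]
With $\rho=\sqrt{\tr\Sigma}$, we have $\theta^2\rho=\eta b_i$ and $\|\Sigma\|\le\rho^2/d_i$ in both cases. Let $(y_j,w_j)$ be the pairs of the run, and consider the event
\begin{equation}\label{good}
\theta\rho<\|Z\|\le\mu r,\qquad
\ip{v}{Z}\le\xi\ip{\Sigma v}{v}^{1/2}\ \text{ for all }v\in\{\hat x,y_1,w_1,y_2,w_2,\dots\}.
\end{equation}
The variable $\|Z\|^2$ has mean $\rho^2$ and variance $2\tr\Sigma^2\le2\rho^4/d_i$. By Chebyshev's inequality, the lower bound on $\|Z\|$ fails with probability at most $2/((1-\theta^2)^2d_i)$. For small $\eta$, the upper bound fails with probability at most $1/((1-\theta^2)^2d_i)$. Conditionally on the run, each of the at most $2N+1$ other inequalities fails with probability at most $Q(\xi)$.

Assume \eqref{good}. For $v=\hat x$ or $v=y_j$, the condition on $\xi$ gives
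\[
\ip vZ\le\frac{\xi\rho}{\sqrt{d_i}}\|v\|\le\sqrt{1-\theta^2}\,\|v\|\,\|Z\|,
\]
and expanding $\|v-Z\|^2$ yields
\begin{equation}\label{angle}
\|v-Z\|\ge\theta\max\{\|v\|,\|Z\|\}>\theta^2\rho=\eta b_i .
\end{equation}
We claim that
\[
\Delta(y_j,Z)=E(y_j)-\ip{w_j}{Z}+\eta\|y_j-Z\|>0
\]
for all $j$. If $\|w_j\|>r$, then \eqref{strong} gives $\ip{w_j}{Z}\le\mu\|w_j\|^2\le E(y_j)$, and the claim follows from \eqref{angle}. If $\|w_j\|\le r$ and $i=1$, then by \eqref{near} and \eqref{angle},
\[
\ip{w_j}{Z}\le\xi s\sqrt{E(y_j)/\theta}\le E(y_j)+\frac{\xi^2s^2}{4\theta}=E(y_j)+\eta\theta^2\rho<E(y_j)+\eta\|y_j-Z\| .
\]
If $\|w_j\|\le r$ and $i=2$, then $E(y_j)\ge0$ and
\[
\ip{w_j}{Z}\le\xi s\|Rw_j\|\le\theta^2\eta\|y_j\|<\eta\|y_j-Z\| .
\]
This proves the claim.

If in addition $B\le\eta b_i$, then $\|\hat x-Z\|>B$ by \eqref{angle}, so the event of Lemma \ref{hide} occurs with $z=Z$. Since $Z$ is independent of the run, this has probability at most $\delta$. Adding the probability that \eqref{good} fails gives \eqref{low1}. \eop

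Proof of Theorem \ref{main}: For fixed $\delta$ and $m\to\infty$, \eqref{tdef} gives $2Q(t)=1-\delta^{1/m}\sim\ln(1/\delta)/m$. Thus $t^2\sim2\ln N$. In particular, $t^2/\ln N$ has a positive lower bound for $N\ge3$ that depends only on $\delta$. Lemma \ref{upper} with $p=\delta$ now gives (a), because $u/t$ is bounded in terms of $\delta$.

For (b), use Lemma \ref{lower} with $\theta^2=1/2$ and $\xi^2=8\ln N$. If $d_i\ge64\ln N$, then \eqref{low1} applies. Since $Q(\xi)\le\frac12e^{-\xi^2/2}$, its right hand side is at most
\[
\frac14+\frac{2N+1}{2N^4}+\frac{12}{64\ln N}<\frac12 .
\]
Here $b_1$ and $b_2$ are absolute multiples of $T/\ln N$ and $\Phi/\sqrt{\ln N}$. If $d_1<64\ln N$, then $T/\ln N<64\Lambda$. If $d_2<64\ln N$, then $\Phi/\sqrt{\ln N}<8\Lambda$. So whichever term of \eqref{kappa} is largest, either \eqref{low1} or \eqref{low0} shows that $B/\eta$ exceeds an absolute multiple of it with probability at least $1/2$.

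In (c), both $\Lambda$ and $\Phi/\sqrt{\ln N}$ are $o(T/\ln N)$. Lemma \ref{upper} with $p=1/N$ has $u^2=O(\ln N)$ and gives $B/\eta\le(1+o(1))4T/t^2$, which is the first statement. For the second, fix $\theta$ with $\theta^5=1-a$ and put $\xi^2=2\ln N$. Then $b_1=(1-a)2T/\ln N$ and $d_1/\xi^2\to\infty$. Furthermore $(2N+1)Q(\xi)\to0$, because $Q(\xi)\le e^{-\xi^2/2}/\xi$. The statement follows from \eqref{low1}. \eop

If $\beta=0$ and $J$ is symmetric, then $\Phi^2\le\Lambda T$, so $\kappa_N$ is comparable to $\Lambda+T/\ln N$. For a family of such problems and a fixed $N$, a bound $B=O(\eta)$ for small $\eta$ with a uniform constant is therefore possible if and only if $\tr J^{-1}$ stays bounded.

\subsection{Application: Picard iteration}

Consider the stationary Navier--Stokes equations on a bounded domain $\Omega\subset\mathbb R^2$ with viscosity $\nu$ and force $q$. Let $X\subset H_0^1(\Omega)^2$ be a space of discretely divergence free finite element functions with the $L^2$ inner product. Let $b$ be the skew-symmetrized convection form, so that $b(u,v,v)=0$ and $|b(u,v,w)|\le M\|\nabla u\|\|\nabla v\|\|\nabla w\|$. Define $F$ by
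\[
\ip{F(u)}{v}=\nu\ip{\nabla u}{\nabla v}+b(u,u,v)-\ip qv\qquad(v\in X).
\]
The equation $F(u)=w$ is the same flow problem with force $q+w$. It can be treated with the same inexact Picard iteration, provided the iterates lie in $X$. Testing \eqref{acc} requires an $L^2$ projection, but no Oseen solve.

Let $u^*$ be a discrete solution and $\alpha=M\|\nabla u^*\|/\nu$. With $e=u-u^*$,
\[
\ip{F(u)}{e}=\nu\|\nabla e\|^2+b(e,u^*,e)\ge\nu(1-\alpha)\|\nabla e\|^2 .
\]
Thus Theorem \ref{reliable} applies under the small data assumption $\alpha\le1$, without knowledge of $\alpha$.

For $\alpha<1$, Theorem \ref{global} applies with $K$ equal to $\nu(1-\alpha)$ times the discrete Stokes operator. By \cite{LY}, the $j$-th Dirichlet eigenvalue of the scalar Laplacian on $\Omega$ is at least $2\pi j/|\Omega|$. By the min-max principle, the $j$-th discrete Stokes eigenvalue is then at least $\pi j/|\Omega|$. For fixed $m$, $\delta$ and $p$, we obtain with probability at least $1-p$
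\[
B\le c\,\eta\,\frac{|\Omega|\,(1+\ln n)}{\nu(1-\alpha)},\qquad c=c(m,\delta,p).
\]
If $\alpha$ is known, the classical bound is $\eta/(\nu(1-\alpha)\lambda_1)$, with $\lambda_1$ the first Dirichlet eigenvalue. On a fixed domain, the two differ by a factor $O(\ln n)$, uniformly as $\alpha\to1$.

\subsection{Application: Dirichlet--Neumann coupling}

Let the bounded domain $\Omega\subset\mathbb R^2$ be divided into $\Omega_1$ and $\Omega_2$. Consider $-\nabla\cdot a_i(\nabla u)=q$ in $\Omega_i$, with continuity of $u$ and of the normal flux at the interface. For a finite element space $X\subset H^1_0(\Omega)$ with the $L^2$ inner product, put
\[
\ip{F(u)}{v}=\sum_{i=1}^2\int_{\Omega_i}a_i(\nabla u)\cdot\nabla v-\int_\Omega qv .
\]
An iterate of the Dirichlet--Neumann scheme defines an element of $X$ if the interface values are taken from the Neumann side. The perturbation $w$ is an additional source term, so the subsolvers remain unchanged.

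If the material laws $a_i$ are monotone and a discrete solution exists, then \eqref{mono} holds with $\beta=0$. Hence Theorem \ref{reliable} applies, even to degenerate laws. It uses neither the Lipschitz constants of the two solution operators nor the norms of inverse subdomain matrices. If both $a_i$ are strongly monotone with an unknown constant $\mu_0$, the eigenvalue bound above shows that Theorem \ref{global} holds with
\[
\tr K^{-1}\le\frac{|\Omega|(1+\ln n)}{2\pi\mu_0}.
\]

\subsection{A note on termination and on the assumptions}

To obtain a termination criterion for a given $TOL$, proceed in stages $k=1,2,\dots$ with
\[
\eta_k=2^{-k},\qquad\delta_k=2^{-k}\delta,\qquad m_k=\lceil\log_2(1/\delta_k)\rceil .
\]
In each stage, solve $F(x)=0$ to accuracy $\eta_k$, draw new Gaussian vectors, and stop if $B\le TOL$. By Theorem \ref{reliable}, the probability of ever stopping with an error above $TOL$ is at most $\sum_k\delta_k=\delta$. Under the assumptions of Theorem \ref{global}, the procedure stops almost surely: we have $t\ge0.67$ in all stages, so the bound there with $p=1/2$ tends to zero. We do not claim that an inexact iteration reaches the accuracy $\eta_k$ for every inner tolerance. If it does not, no bound is issued.

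Randomization is needed unless the number of calls exceeds the dimension. For a deterministic method with $N\le n$, there is a $v\ne0$ with $\ip{F(y_j)}{v}\le0$ for all $j$. Then $\Delta(y_j,x^*+\lambda v)>0$ for large $\lambda$, and Lemma \ref{hide} excludes every finite $B$.

The trace term disappears if $F$ is \emph{known} to be affine, by the argument of \cite{Di}. Let $\|F(x)\|\le\eta$, take $m=1$ in \eqref{tdef}, and solve $F(y)=w=(3\eta/t)g$ to accuracy $\eta$. If $v$ is a unit vector with $\|Rv\|=\Lambda$, then with probability at least $1-\delta$,
\[
\|y-x\|\ge\Lambda(|\ip wv|-2\eta)\ge\Lambda\eta\ge\|x-x^*\| .
\]
For fixed $\delta$, the bound $\|y-x\|$ has expected size $O(\eta\Phi)$. Theorem \ref{main} shows that the larger trace term must be paid as soon as nonlinearity is possible, even on a problem that happens to be affine.

Finally, the lower bounds concern methods that see $F$ only to accuracy $\eta$, as with inexact inner solves or a black box solver. They do not apply to methods that also use more accurate residual vectors. All results require monotonicity or contractivity in the chosen inner product.

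\section{Test Cases}

In the following examples $\kappa_N$ is evaluated analytically. No numerical experiments are reported.

\subsection{Testcase: Linear contraction}

Let $f(x)=Lx+b$ with $0\le L<1$, and $\beta=1$. Then
\[
\Lambda=\frac1{1-L},\qquad\Phi=\frac{\sqrt n}{1-L},\qquad T=\frac{n(1+L)}{2(1-L)} .
\]
For $N\to\infty$ with $\ln N=o(n)$, Theorem \ref{main}(c) shows that the best reliable bound is
\[
(1+o(1))\,\frac{(1+L)\,n}{\ln N}\cdot\frac{\eta}{1-L}.
\]
The last factor is the classical bound for known $L$. In particular, a method that estimates $L$ from inexact iterates and inserts the estimate into the classical bound cannot be both reliable and close to that bound on this problem.

\subsection{Testcase: Nearly skew-symmetric system}

Let $\beta=0$, $n$ even and $F(x)=Jx-b$ with $J=S+I/n$, where $S$ is skew-symmetric and orthogonal. Then $J^{-1}=(I/n-S)/(1+n^{-2})$. Hence $\Lambda$ and $T$ are of order one, while $\Phi=\sqrt n\,\Lambda$. Here $\kappa_N$ is of order $1+\sqrt{n/\ln N}$, which shows that the middle term in \eqref{kappa} cannot be omitted.

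\subsection{Testcase: Transmission problem}

As in \cite{Bi}, consider the Poisson equation on $(0,2)\times(0,1)$. We use the five point stencil with mesh width $h$, the discrete $L^2$ norm and $\beta=0$. The eigenvalues of $J$ are
\[
\lambda_{jk}=\frac4{h^2}\Big(\sin^2\frac{j\pi h}{4}+\sin^2\frac{k\pi h}{2}\Big),\qquad1\le j<\frac2h,\quad1\le k<\frac1h .
\]
Uniformly in $j$ and $k$, we have $\lambda_{jk}^{-1}=(\pi^2(j^2/4+k^2))^{-1}+O(h^2)$. Comparison with an integral gives $T=\pi^{-1}\ln(1/h)+O(1)$, while $\Lambda$ and $\Phi$ are of order one. Thus $\kappa_N$ is of order
\[
1+\frac{\ln(1/h)}{\ln N}.
\]
With a fixed number of black box solves, an accuracy of order $TOL/\ln(1/h)$ is necessary and sufficient to guarantee $TOL$. The logarithm in Section 2.4 therefore cannot be removed for this problem.

On a cube in three dimensions, the eigenvalues are comparable to $j^2+k^2+l^2$. Then $\Lambda$ and $\Phi$ are still of order one, but $T$ is of order $1/h$. The required accuracy becomes $h\cdot TOL$, and a mesh independent one would need $\exp(c/h)$ calls for some $c>0$.

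\section{Summary and Conclusions}

We studied how the iteration error of an inexact scheme can be guaranteed when the equation is monotone, or comes from a contraction in an inner product norm, and no constant is known. A few solves with random right hand sides give a bound that holds with prescribed probability, independently of the inner solvers.

For strongly monotone Lipschitz problems and contractions that are differentiable at the solution, this bound is optimal as $\eta\to0$, up to a factor depending on the failure probability. To guarantee a small tolerance $TOL$ from $N$ inexact calls, the accuracy must be of order $TOL/\kappa_N$, and this suffices. When the trace term dominates and $N\to\infty$, the best bound is $(2+o(1))\eta T/\ln N$. For the Poisson problem in the $L^2$ norm and fixed $N$, the resulting loss against known constants is of order $\ln(1/h)$ in two dimensions and $1/h$ in three.

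\end{document}
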